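# UNKNOWN DRIFT IS OPTIONAL STOPPING: EXACT LIMITS OF TARGET-TIME BEST-ARM IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In target-time best-arm identification (BAI), a learner with a fixed budget must name the arm that is best at one time, using reward streams that drift away from that time at an unknown speed. Existing guarantees hold at a single confidence level and are tight up to logarithmic factors. We determine which guarantees are attainable at all gaps, drift scales and confidence levels together. For two Gaussian arms, every policy is dominated by a sequential test that stops at its first boundary crossing. Nothing is lost in budget or in error probability, and an explicit recursion decides whether a given list of error requirements can be met. For $K$ arms, a tournament of such tests loses a factor $K-1$ in error probability, and this constant is exact. If only the means may drift and the noise law is fixed, at most a further factor 4 is lost. We derive the sharp price of unknown drift and give a negative answer to an open question on confidence-free guarantees. The equivalence extends to structured bandits at the level of error exponents. It also shows that a Lepski-type rule is optimal, within a factor 4 in every tail probability, over any chain of Gaussian linear models.

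## 1 INTRODUCTION

This paper asks what a learner loses by not knowing how fast its rewards drift. We work in the target-time model of Anonymous (2027). Each arm has a stream of rewards ordered by distance from a target time, and a pull reveals the next reward in that stream. After $B$ pulls the learner names the arm it believes is best at the target.

That work gives an algorithm, `SignCount-SH`, for one prescribed confidence level, with a lower bound that matches up to polylogarithmic factors. The best arm never changes along the streams used in that lower bound, so the bound does not measure the cost of adapting to drift. The work also leaves open whether one algorithm can serve all confidence levels.

As an example, take a laboratory that analyzes stored samples backward from the end of a study. It wants two promises from one procedure. A large effect visible only in the last ten samples should be found nine times out of ten. A small effect that lasts for a thousand samples should almost never be misjudged. Are these promises compatible, and if so, which procedure keeps them?

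One answer is to run a sequential test: read outward from the target and stop when the evidence is strong. Drift that starts after the test stops cannot hurt it. But a fixed-budget learner is under no obligation to stop. It may inspect the whole record, search for change points, or reweight observations. Moreover, the drift is fixed before the noise is drawn, so it cannot be timed to exploit an unlucky sample. One might therefore expect such a learner to beat every sequential test. We show that with two arms it cannot, and we find exactly how much it can gain with more.

Our contributions are as follows.

- **An equivalence.** Every policy is matched by a tournament of sequential tests, simultaneously for all gaps and windows, within a factor $K-1$ in error probability (Theorem 5). This factor cannot be improved (Theorem 8). For two arms we obtain an exact feasibility criterion (Corollary 7).
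- **A complete family of algorithms.** Sequential Halving with suitable pairwise tests matches any policy within a factor $O(K)$ in error and $O(\log K)$ in budget (Theorem 9).
- **The price of unknown drift.** We find it with its sharp constant (Theorem 10), and show that the confidence-free guarantee asked about by Anonymous (2027) is impossible (Proposition 11).
- **Extensions** to structured bandits (Theorem 12) and adaptive estimation (Theorem 13).

**Notes on technical novelty.** Classical complete class theorems improve a test that is already sequential. Here the starting point has no stopping time, and we must extract one. We freeze the distant data and replace the test by a threshold on the near data. Robustness forces all these thresholds into one interval, whatever the frozen values are. Outside that interval the distant data no longer matter, so its endpoints are stopping boundaries. The same argument yields a single boundary that is best against all opposing gaps at once. This lets us treat fixed noise laws without a union bound over gaps or scales.

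Appendix A discusses related work and the origin of the tools we use.

## 2 SETTING

Fig. 1 recalls the protocol.

> - Arm $i\in[K]$ has rewards $Y_{i,t}=\mu_i(t)+\xi_{i,t}$ at depths $t=1,2,\dots$, where depth 1 is the target. The means are fixed in advance and the noise variables are independent.
> - Pulling an arm reveals its shallowest unseen reward.
> - A policy $\pi$ with budget $B\ge2$ makes at most $B$ pulls, adaptively and possibly at random. It then outputs an arm $\hat i$, aiming for $\arg\max_i\mu_i(1)$.
>
> *Figure 1: Target-time BAI.*

**Assumptions.** Unless stated otherwise, the noise is $N(0,\sigma^2)$ with $\sigma$ known. We rescale so that $\sigma^2=1/2$, which gives the difference of two rewards unit variance. The means are unrestricted. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$.

**Definition 1** (Scenarios). A *scenario* $C$ consists of an arm $g$ and, for each $j\ne g$, a margin $\Delta_j>0$ and an integer window $n_j\ge1$. An instance belongs to $C$ if
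$$\mu_g(t)-\mu_j(t)\ge\Delta_j\qquad\text{for all } j\neq g \text{ and } t\le n_j. \tag{1}$$
Let $n(C)=\max_j n_j$. The scenario has a *common window* if all $n_j$ are equal.

Let $e_\pi(C)$ be the supremum of $\mathbb P(\hat i\ne g)$ over instances in $C$. Let $e^+_\pi(C)$ be the same supremum when, at depths beyond $n(C)$, the noise variables may have any centered $\sigma$-sub-Gaussian laws, including zero noise.

The learner is not told the scenario. The map $C\mapsto e_\pi(C)$ records every promise that $\pi$ makes of the form "if the best arm leads by this much for this long, the error is at most this."

**Definition 2** (Stopping rules). A *stopping rule* reads all arms at depth $1,2,\dots$, stops at a depth $\tau$, and names an arm. Its failure probability $f(C)$ is the supremum over $C$ of $\mathbb P(\tau>n(C)\text{ or }\hat i\ne g)$.

A stopping rule must be both right and on time. Its failure event does not involve the data beyond depth $n(C)$. Used as a policy, it therefore satisfies $e(C)\le e^+(C)\le f(C)$. Our main theorem is a converse.

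## 3 MAIN RESULTS

We describe the algorithms, prove that they exhaust what is attainable, and then compute the price of drift. Appendix B contains all proofs.

### 3.1 ALGORITHM

A *duel* of length $N$ between arms $i$ and $j$ is given by extended-real boundaries $l_k\le u_k$ for $k\le N$, with $l_N=u_N$. Put $X_t=Y_{i,t}-Y_{j,t}$ and $S_k=X_1+\dots+X_k$. The duel ends at the first $k$ with $S_k\notin(l_k,u_k]$. Arm $i$ wins if $S_k>u_k$, and arm $j$ wins otherwise.

Let $\mathsf U_k$ and $\mathsf D_k$ be the events that $i$ and $j$, respectively, have won by depth $k$. Let $\mathsf O_k$ be the event that the duel is still open; it is open at depth 0. Under $\mathbb P_\theta$, the $X_t$ are independent $N(\theta,1)$. The *failure function* of the duel is
$$F(\theta,n)=\begin{cases}1-\mathbb P_\theta(\mathsf U_n),&\theta>0,\\ 1-\mathbb P_\theta(\mathsf D_n),&\theta<0.\end{cases}$$

A *requirement* is a function $r:\Theta\times[N]\to[0,\infty)$, where $\Theta\subseteq\mathbb R\setminus\{0\}$ is nonempty and symmetric. Algorithm 1 tries to build a duel with $F\le r$. At each depth it stops as few paths as the requirement permits.

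> **Algorithm 1: LAZY-BOUNDARIES**
>
> **Input:** a requirement $r$.
>
> For $k=1,\dots,N$:
> 1. Let $u_k$ be the largest $c\in[-\infty,\infty]$ such that, for all positive $\theta\in\Theta$,
> $$\mathbb P_\theta(\mathsf U_{k-1})+\mathbb P_\theta(\mathsf O_{k-1},\,S_k>c)\ge1-r(\theta,k).$$
> 2. Let $l_k$ be the smallest $c\in[-\infty,\infty]$ such that, for all negative $\theta\in\Theta$,
> $$\mathbb P_\theta(\mathsf D_{k-1})+\mathbb P_\theta(\mathsf O_{k-1},\,S_k\le c)\ge1-r(\theta,k).$$
> 3. If no $c$ qualifies in one of these steps, or if $l_k>u_k$, return *infeasible*.
>
> Raise $l_N$ to $u_N$ and return the duel.

A *tournament* runs one duel of length $N$ for each pair of arms, on shared observations. It stops when some arm has won all its duels and names that arm. If this never happens, it names arm 1 at depth $N$. A tournament is a stopping rule and uses at most $KN$ pulls.

Algorithm 2 saves pulls by halving. It has the architecture of `SignCount-SH`, with general boundaries and a different treatment of open duels.

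> **Algorithm 2: DUEL-HALVING**
>
> **Input:** a duel for each pair of arms, and a number $B\ge K$.
>
> Start with all arms active. While $s\ge2$ arms are active:
> 1. Read every active arm to depth $t_s=\lceil32B/s\rceil$.
> 2. Run the duel of each active pair on these data. Decide any open duel by the sign of $S_{t_s}$.
> 3. Keep the $\lceil s/2\rceil$ arms with the fewest losses in step 2, breaking ties arbitrarily.
>
> Return the remaining arm.

### 3.2 ANALYSIS OF THE ERROR PROBABILITY

We begin with one stream of differences. A *test* is a measurable map $T:\mathbb R^N\to[0,1]$, giving the probability of declaring a positive sign. Its error is $T_\theta=1-T$ when $\theta>0$, and $T_\theta=T$ when $\theta<0$.

**Lemma 3** (Extracting a stopping time). *Algorithm 1 returns a duel if and only if some test satisfies*
$$\mathbb E_\theta\,T_\theta(X_1,\dots,X_n,z)\le r(\theta,n)\quad\text{for all }\theta\in\Theta,\ n\le N,\ z\in\mathbb R^{N-n}. \tag{2}$$
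*The returned duel has $F\le r$.*

Condition (2) asks for robustness to every fixed continuation. Robustness to one change of mean is almost as demanding. Under $\mathbb P_{\theta,n,\theta'}$, let the first $n$ differences follow $\mathbb P_\theta$ and the rest follow $\mathbb P_{\theta'}$, independently.

**Lemma 4** (One change point suffices). *Suppose a test satisfies $\mathbb E_{\theta,n,\theta'}T_\theta\le r(\theta,n)$ for all $\theta,\theta'\in\Theta$ and $n\le N$. Then some duel has $F\le4r$.*

We can now state the main result.

**Theorem 5** (Unknown drift is optional stopping). *Let $\pi$ be any policy for $K\ge2$ arms with budget $B$, and let $N=\lfloor B/2\rfloor$.*

*(a) There is a tournament of length $N$ such that*
$$f(C)\le(K-1)\,e^+_\pi(C)\qquad\text{for every scenario $C$ with a common window.}$$

*(b) There is a tournament of length $N$ such that*
$$f(C)\le4(K-1)\,e_\pi(C)\qquad\text{for every scenario } C.$$

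*Proof sketch.* Fix two arms, push all the others far down, and add a very diffuse common trend to the pair. The policy can then learn only from the first $N$ paired differences, so it induces a test. Lemma 3 or Lemma 4 turns this test into a duel. The best arm has $K-1$ duels to win. □

**Remark 6.** In each part, one tournament serves all scenarios, and neither margins nor windows are inflated. The tournament's bounds also hold if (1) is required only of the average gap over each prefix of the window. They therefore allow gradual drift and temporary reversals.

**Corollary 7** (Exact solution for two arms). *Let $K=2$ and $N=\lfloor B/2\rfloor$. Let $C_{\theta,n}$ be the scenario with window $n$ and margin $|\theta|$, whose best arm is 1 if $\theta>0$ and 2 otherwise. A policy with budget $B$ satisfying*
$$e_\pi^+(C_{\theta,n})\le r(\theta,n)\qquad\text{for all }(\theta,n)\in\Theta\times[N]$$
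*exists if and only if Algorithm 1 returns a duel. That duel is then such a policy.*

With three or more arms, distant data have a real use even though they may be arbitrary: they can indicate which rival to check against the near data. A stopping rule has to check all rivals. This accounts for the whole factor $K-1$.

**Theorem 8** (The constant is exact). *For every $K\ge2$ and $\kappa<K-1$, there are a policy $\pi$ and $K$ common-window scenarios such that no stopping rule satisfies $f(C)\le\kappa\, e^+_\pi(C)$ on all of them.*

Next we control the budget for many arms. Let $\bar e_\pi(C)$ be the maximum of $e_\pi$ over all relabelings of the arms in $C$.

**Theorem 9** (Completeness of halving). *Let $\pi$ have budget $B\ge K$. For a suitable choice of duels, Algorithm 2 uses at most $33B\lceil\log_2K\rceil$ pulls and has error at most $6K\,\bar e_\pi(C)$ on every scenario $C$.*

Up to these factors, designing a target-time algorithm is the same as choosing boundaries.

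### 3.3 THE PRICE OF UNKNOWN DRIFT

Let $z^*(m,\delta)$ be the infimum of the numbers $z>0$ with the following property: some policy, of any budget, has $e_\pi(C)\le\delta$ whenever $n_j\le m$ and $\Delta_j\sqrt{n_j}\ge z$ for all $j\ne g$.

**Theorem 10.** *Fix $K\ge 2$. As $m\to\infty$, uniformly in $\delta\in(0,1/20]$,*
$$z^*(m,\delta)=(1+o(1))\left(\sqrt{2\log\frac1\delta}+\sqrt{2\log\frac{\log m}{\delta}}\right).$$

With a known common window, the threshold is $\sqrt{2\log(1/\delta)}+O(1)$. The window needed for a given margin is proportional to $z^2$. So unknown drift costs an iterated logarithm at fixed confidence, and a factor tending to four in window length when $\log(1/\delta)\gg\log\log m$.

Anonymous (2027) asks whether its guarantee can hold for all $\delta$ without taking $\delta$ as input. Corollary 7 describes which simultaneous guarantees exist. The one in question already fails for an elementary reason.

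**Proposition 11.** *Let $\nu$ be the two-arm instance with means $(-\Delta/2,\Delta/2)$ at every depth. Let $\nu'$ be obtained by swapping the means on the first $n$ depths. At every budget, the errors $p$ and $p'$ of any policy on $\nu$ and $\nu'$ satisfy*
$$1-p'\le\Phi\big(\Phi^{-1}(p)+2\Delta\sqrt n\big).$$

The complexity $H^{(\delta)}_{\rm NS}$ of that paper is finite on $\nu$ for every $\delta$. A guarantee for all $\delta$ would thus force $p\to0$ as $B\to\infty$, and hence $p'\to1$. But $H^{(1/4)}_{\rm NS}$ is finite on $\nu'$ when $n$ is large, so the guarantee would also force $p'\le1/4$ eventually. No enlargement of the budget condition repairs this.

## 4 EXTENSIONS

### 4.1 STRUCTURED ARMS AND GENERAL QUESTIONS

Consider a policy that works in $N$ rounds. In round $t$ it adaptively chooses a set of arms and sees one reward at time $t$ from each. This covers halving algorithms, and also protocols with one pull per time step. Rewards are Gaussian as above, or Bernoulli.

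Let $\mathcal M\subseteq[0,1]^K$ be any set of mean vectors, such as a linear or unimodal model. Let $a^*$ be any map from $\mathcal M$ to a finite set of answers. For $\mu\in\mathcal M$, suppose the means equal $\mu$ for $n$ rounds and some $\lambda\in[0,1]^K$ afterward. Let $e(\mu,n)$ be the supremum over $\lambda$ of the probability that the policy does not answer $a^*(\mu)$.

**Theorem 12.** *There is a sequential procedure that makes the same pulls as the policy until it stops at a round $\tau$ with an answer $\hat a$, and that satisfies*
$$\mathbb P_\mu\big(\tau>n\text{ or }\hat a\ne a^*(\mu)\big)\le4(2N+2)^K e(\mu,n)\qquad\text{for all }\mu\in\mathcal M,\ n\le N.$$

For fixed $K$ the factor is $e^{o(N)}$. Hence in every such model, policies facing unknown drift and sequential procedures facing deadlines attain the same error exponents, with no overhead in pulls.

### 4.2 ESTIMATION AT THE TARGET TIME

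Let $Y\sim N(h,\mathrm{Id})$, and suppose we estimate $\langle\psi,h\rangle$ for a known vector $\psi$. We know only that $h$ lies in one of the linear subspaces $V_1\supset\dots\supset V_N$. For example, $V_n$ could consist of the trajectories that are polynomials of a given degree on the $n$-th of a growing sequence of windows.

Let $w_k$ be the projection of $\psi$ onto $V_k$, and assume $\|w_1\|>\dots>\|w_N\|>0$. The least-squares estimate in model $k$ is $\langle w_k,Y\rangle$. For an estimator $\hat\psi$, define its worst-case tails by
$$r_{\hat\psi}(\theta,n)=\sup_{h\in V_n}\begin{cases}\mathbb P_h\big(\hat\psi\le\langle\psi,h\rangle-\theta\big),&\theta>0,\\ \mathbb P_h\big(\hat\psi>\langle\psi,h\rangle+|\theta|\big),&\theta<0.\end{cases}$$

An *interval rule* uses intervals $J_k=\langle w_k,Y\rangle+[\alpha_k,\beta_k]$, with deterministic extended-real offsets and $J_N$ a single point. It starts from that point and projects it successively onto $J_{N-1},\dots,J_1$. This is a version of Lepski's method in its intersection-of-confidence-intervals form.

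**Theorem 13.** *For every estimator $\hat\psi$ there is an interval rule $\tilde\psi$ with $r_{\tilde\psi}(\theta,n)\le4\,r_{\hat\psi}(\theta,n)$ for all $\theta\ne0$ and $n\le N$.*

The bound is non-asymptotic and does not depend on the dimension or the number of models.

## 5 CONCLUSION

A learner that must be right under unknown drift faces the same constraints as one that must stop before the drift begins. The correspondence is exact for two Gaussian arms, has the sharp factor $K-1$ for $K$ arms, and preserves error exponents in structured models.

Our comparisons are worst-case within each scenario. A learner who knows more about the shape of the drift may do better on that smaller class. We do not claim that the factor 4, or the factors in Theorems 9 and 12, are optimal. Identifying an $\epsilon$-good arm among many, where several answers are correct, is not covered.

## AI USE STATEMENT

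This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## A RELATED WORK

**Best-arm identification under drift.** The model, and the combination of pairwise duels with Sequential Halving (Karnin et al., 2013), come from Anonymous (2027). Stopping at the first significant scale is a design choice there. We show that it loses nothing for two arms once the boundaries are free. Xiong et al. (2024) and Maynard-Zhang et al. (2026) seek the arm that is best on average over time, and Zierahn et al. (2026) allow shifts common to all arms. Balagopalan et al. (2026) pass from fixed confidence to fixed budget in stationary bandits. Our reductions run in the opposite direction and rely on robustness to drift.

**Adaptive estimation.** Mazzetto & Upfal (2023) and Han et al. (2024) compete with the best window up to constant and logarithmic factors. Their methods are related to those of Lepski (1990) and Goldenshluger & Nemirovski (1997). Cai & Low (2005) study adaptation rates for linear functionals over convex classes, and Spokoiny & Vial (2009) calibrate critical values recursively. These works compare the size of the estimation error with a benchmark. Theorem 13 instead compares each tail probability with that of an arbitrary estimator, at the same error size. Proposition 11 is a two-point argument in the tradition of Lepski (1990) and Brown & Low (1996).

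**Sequential analysis.** Improving a sequential or adaptive test by Neyman–Pearson thresholds is classical (Kiefer & Weiss, 1957; Brown et al., 1980; Tsiatis & Mehta, 2003). Algorithm 1 resembles the error-spending recursion of Lan & DeMets (1983). The martingales in Lemma 4 and Theorem 12 are those of stochastic curtailment (Lan et al., 1982), recently developed by Koning & van Meer (2025) and Holmes & Walker (2026). Curtailment gives validity, but the resulting test need not stop early. We show that robustness to drift supplies the early stopping. Clerico et al. (2026) study anytime-valid tests with deadlines.

The disjoint time blocks in the proof of Theorem 10 follow Farrell (1964). The likelihood envelope in Theorem 12 is familiar from universal coding (Shtarkov, 1987). The stationary lower bound used for Theorem 9 is of the standard type (Audibert et al., 2010).

**Oblivious and adaptive adversaries.** Blanc & Valiant (2024) show that oblivious and adaptive corruption of a sample are equivalent if the sample may be enlarged. Here the unreliable data form a suffix of unknown length. A stopping rule tolerates even a suffix chosen after seeing the prefix, so Theorem 5 is an analogous statement with no enlargement of the window.

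## B OMITTED PROOFS

### B.1 ONE STREAM OF DIFFERENCES

For later use, we allow $X_t\sim N(\theta v_t,v_t)$ under $\mathbb P_\theta$, with known $v_t>0$. Write $I_k=v_1+\dots+v_k$. On the first $k$ coordinates,
$$d\mathbb P_\theta/d\mathbb P_0=\exp(\theta S_k-\theta^2I_k/2).$$
Each $S_k$ has no atoms. So the sets of qualifying $c$ in Algorithm 1 are closed, and $F(\theta,n)$ is continuous in the boundaries.

**Proof of Lemma 3.** If Algorithm 1 returns a duel, its defining inequalities give $F\le r$. The outcome of that duel is a test satisfying (2).

Conversely, suppose (2) holds. We show by induction that Algorithm 1 completes $k$ steps, and that there is a test which

- equals 1 on $\mathsf U_k$ and 0 on $\mathsf D_k$, and
- satisfies (2) for all $n>k$.

For $k=0$, take the given test. Now let $T$ be such a test for $k-1$, and write $X=(X_1,\dots,X_k)$.

For $z\in\mathbb R^{N-k}$, let $c(z)$ be the smallest $c\in[-\infty,\infty]$ with
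$$\mathbb P_0(\mathsf O_{k-1},\,S_k>c)=\mathbb E_0\big[\mathbf 1_{\mathsf O_{k-1}}T(X,z)\big].$$
It exists by continuity. It is measurable in $z$, being a monotone function of the right side. Define
$$T'(X,z)=\mathbf 1_{\mathsf U_{k-1}}+\mathbf 1_{\mathsf O_{k-1}}\mathbf 1\{S_k>c(z)\}.$$

Fix $z$ and let $G=T'(X,z)-T(X,z)$. Then $\mathbb E_0G=0$, with $G\ge0$ on $\{S_k>c(z)\}$ and $G\le0$ elsewhere. If $c(z)$ is infinite, then $G=0$ almost surely. Otherwise,
$$\mathbb E_\theta G=e^{-\theta^2I_k/2}\,\mathbb E_0\big[G\,(e^{\theta S_k}-e^{\theta c(z)})\big],$$
which is nonnegative for $\theta>0$ and nonpositive for $\theta<0$. In all cases,
$$\mathbb E_\theta T'_\theta(X,z)\le\mathbb E_\theta T_\theta(X,z)\qquad\text{for all }\theta\ne0\text{ and all }z.$$
Integrating the first $n-k$ coordinates of $z$ under $\mathbb P_\theta$ shows that $T'$ satisfies (2) for every $n\ge k$.

For $n=k$, condition (2) says exactly that $c(z)$ qualifies in both steps 1 and 2 of Algorithm 1. Hence $l_k$ and $u_k$ exist, and
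$$l_k\le c(z)\le u_k\qquad\text{for every }z.$$
So step $k$ is completed. Also $T'=1$ on $\mathsf U_k$ and $T'=0$ on $\mathsf D_k$, whatever $z$ is. This closes the induction. □

**Proof of Lemma 4.** Let $\alpha(\theta)=\mathbb E_\theta T_\theta$. Taking $\theta'=\theta$ gives $\alpha(\theta)\le r(\theta,n)$ for all $n$.

Fix a negative $\eta\in\Theta$. Define
$$M_k=\mathbb E_\eta[T\mid X_1,\dots,X_k],\qquad T^\eta=\mathbf 1\Big\{\max_{k\le N}M_k\ge1/2\Big\},$$
where $M_k$ is obtained by integrating out the later coordinates. Doob's inequality gives $\mathbb E_\eta T^\eta\le2\alpha(\eta)$. For positive $\theta\in\Theta$ and every $z$, Markov's inequality gives
$$\mathbb P_\theta\big(T^\eta(X_1,\dots,X_n,z)=0\big)\le\mathbb P_\theta(M_n<1/2)\le2\,\mathbb E_{\theta,n,\eta}[1-T]\le2r(\theta,n).$$

Thus $T^\eta$ satisfies (2) for the requirement that equals $2r$ on positive gaps, $2\alpha(\eta)$ at $(\eta,N)$, and 1 elsewhere. By Lemma 3, Algorithm 1 succeeds on this requirement.

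In that run, $l_k=-\infty$ for all $k<N$. So $u_1,\dots,u_N$ are computed from the positive part of $r$ alone, and *do not depend on $\eta$*. We obtain one upper boundary such that, for all $\eta<0<\theta$ in $\Theta$ and all $n$,
$$\mathbb P_\theta(S_k\le u_k\ \ \forall k\le n)\le2r(\theta,n),\qquad \mathbb P_\eta(\exists k\le N:S_k>u_k)\le2\alpha(\eta).$$
By symmetry there is a lower boundary $(l'_k)$ with the mirror-image properties.

Form a duel with $l_k=\min(l'_k,u_k)$ for $k<N$, and $l_N=u_N$. If the walk exceeds $u$ by depth $n$ and never reaches $l'$, then $\mathsf U_n$ occurs. If it reaches $l'$ by depth $n$ and never exceeds $u$, then $\mathsf D_n$ occurs. For either sign of $\theta$, therefore,
$$F(\theta,n)\le2r(\theta,n)+2\alpha(\theta)\le4r(\theta,n).\qquad\square$$

### B.2 FROM POLICIES TO DUELS

Fix a policy $\pi$ with budget $B$, put $N=\lfloor B/2\rfloor$, and fix arms $i\ne j$. For $\theta>0$, let $\mathcal S(\theta,n)$ be the set of scenarios with best arm $i$, $\Delta_j=\theta$ and $\min(n_j,N)=n$. For $\theta<0$, exchange $i$ and $j$ and use the margin $|\theta|$.

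**Lemma 14.** *(a) Some duel of length $N$ has $F(\theta,n)\le e_\pi^+(C)$ for all $\theta\neq0$, $n\le N$ and common-window $C\in\mathcal S(\theta,n)$.*

*(b) Some duel of length $N$ has $F(\theta,n)\le4e_\pi(C)$ for all $\theta\neq0$, $n\le N$ and $C\in\mathcal S(\theta,n)$.*

*Proof.* For an integer $R\ge1$, let $\zeta_1,\zeta_2,\dots$ be independent and uniform on $[-R,R]$. Given $x\in\mathbb R^N$, put $x_t=0$ for $t>N$. Build a synthetic reward table with
$$Y_{j,t}=\zeta_t,\qquad Y_{i,t}=\zeta_t+x_t,$$
and with independent $N(-3R,1/2)$ rewards on all other arms. Let $T^R(x)$ be the probability that $\pi$ outputs $i$ on this table.

We prove (b) first. Fix $C\in\mathcal S(\theta,n)$ and $|\theta'|\le R$. Put $d_t=\theta'$ for $n<t\le N$, and $d_t=\theta$ otherwise. Consider the random instance with Gaussian noise and means
$$\mu_j(t)=\zeta_t,\qquad\mu_i(t)=\zeta_t+d_t,\qquad\mu_a(t)=-3R\quad(a\ne i,j).$$
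Once $R$ exceeds every margin of $C$, this instance belongs to $C$ for every value of $\zeta$. So the error of $\pi$ on it is at most $e_\pi(C)$.

We compare this experiment with the synthetic one, with input $x$ drawn from $\mathbb P_{\theta,n,\theta'}$. Shifting $\zeta_t$ by $s$ changes its law by at most $|s|/(2R)$ in total variation.

- **Depths $t\le N$.** Condition on the noise. The pair $(Y_{j,t},\,Y_{i,t}-Y_{j,t})$ is then seen to be within $1/(2R)$ in total variation of a pair of independent variables, one uniform and one $N(d_t,1)$.
- **Depths $t>N$.** Since $2(N+1)>B$, the policy cannot pass depth $N$ on both $i$ and $j$. The two tails are jointly independent of the rest of the table. Hence the law of the output depends on them only through their separate marginal laws. Each tail has independent entries, each within $(1+|\theta|)/(2R)$ of uniform.

The two output laws therefore differ by at most $B(1+|\theta|)/R$. This gives
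$$r_R(\theta,n):=\sup_{0<|\theta'|\le R}\mathbb E_{\theta,n,\theta'}T^R_\theta\le e_\pi(C)+B(1+|\theta|)/R .$$

Lemma 4, with $\Theta=[-R,R]\setminus\{0\}$, gives a duel with $F\le4r_R$. This duel does not depend on $C$. Let $R\to\infty$ along a subsequence on which its boundaries converge in $[-\infty,\infty]^{2N}$. By continuity of $F$, the limiting duel satisfies (b).

For (a), let $C$ have a common window and let $z\in\mathbb R^{N-n}$. At the depths $n<t\le N$, set the gaps $d_t$ equal to $z$ and give arms $i,j$ zero noise. The scenario imposes nothing at these depths, and the two experiments agree exactly there. The same comparison gives, for large $R$,
$$\sup_z\mathbb E_\theta T^R_\theta(X_1,\dots,X_n,z)\le e^+_\pi(C)+B(1+|\theta|)/R.$$
Apply Lemma 3 with the left side as the requirement, and pass to the limit as before. □

**Proof of Theorem 5.** Give each pair its duel from the corresponding part of Lemma 14. Take an instance in $C$ and an arm $j\ne g$. Up to depth $n_j$, the partial sums of $Y_{g,t}-Y_{j,t}$ are at least those of the walk with drift $\Delta_j$ and the same noise. Raising these partial sums preserves the event that $g$ wins by a given depth.

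So $g$ fails to beat $j$ by depth $n_j$ with probability at most $e_\pi^+(C)$ in part (a), and at most $4e_\pi(C)$ in part (b). A union bound over $j$ proves both parts. The comparison uses only partial sums, which justifies Remark 6. We record that in part (b),
$$\mathbb P\big(g\text{ beats every }j\ne g\text{ by depth }n_j\big)\ge1-4(K-1)e_\pi(C). \tag{3}$$
□

**Proof of Corollary 7.** If such a policy exists, Lemma 14(a) gives a duel with $F\le r$. Its outcome satisfies (2), so Algorithm 1 succeeds. Conversely, the returned duel uses at most $2N\le B$ pulls. It meets the requirement by the monotonicity argument above. □

**Proof of Theorem 9.** Use the duels of Theorem 5(b). There are $L=\lceil\log_2K\rceil$ stages, and each costs at most $st_s\le32B+K\le33B$ pulls.

Fix $C$ and write $\bar e=\bar e_\pi(C)$. Sort its margins as $\Delta_{(1)}\le\dots\le\Delta_{(K-1)}$, and let $x=\min_mB\Delta_{(m)}^2/m$.

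*Step 1: $\bar e\ge e^{-2x}/4$.* Let $m$ attain the minimum. In the stationary instance $\nu_0$, give $m+1$ arms mean 0 and the rest mean $-\Delta_{(K-1)}$. At least $m$ of the former are output by $\pi$ with probability at most $1/2$. One of these, say $i$, is pulled at most $B/m$ times in expectation.

Raise the mean of $i$ to $\Delta_{(m)}$. The new instance lies in a relabeling of $C$. The divergence from the transcript law under $\nu_0$ to the new one is at most $x$. Apply data processing to the event $\{\hat i\ne i\}$, with $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$. This gives $x\ge\frac12\log(1/\bar e)-\log2$, as claimed.

*Step 2: survival of $g$.* Suppose $g$ is eliminated at a stage with $s$ arms. Then $g$ and the survivors form a set of $p=\lceil s/2\rceil+1$ arms, none with more losses than $g$. Their mutual duels produce $p(p-1)/2$ losses. So $g$ loses to at least $m=\lceil s/4\rceil$ arms. One of them, $j$, has $\Delta_j\ge\Delta_{(m)}$.

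On the event in (3), the duel with $j$ must still have been open at depth $t_s$. Hence $t_s<n_j$ and $\sum_{t\le t_s}(Y_{g,t}-Y_{j,t})\le0$. The depth $t_s$ is deterministic and at least $8B/m$. For a fixed such $j$, the last inequality therefore has probability at most
$$e^{-t_s\Delta_{(m)}^2/2}\le e^{-4x}\le16\bar e^{\,2}.$$

Summing over arms and stages, the error is at most $4(K-1)\bar e+16L(K-1)\bar e^{\,2}$. We may assume $\bar e<1/(6K)$, since otherwise the claim is trivial. As $L\le2K/3$, we have $16L\bar e<2$, and the error is at most $6K\bar e$. □

### B.3 LOWER BOUNDS AND THE PRICE OF DRIFT

**Proof of Theorem 8.** Take $y>0$ and $c>\eta>0$. Put $\Delta=c+y$ and $h=\Delta+\eta$. Let $C_1$ have best arm 1, all margins $\Delta$, and window 1. For $j\ge2$, let $C_j$ have best arm $j$, all margins $\eta$, and window $m$.

The policy reads all arms to depth $m$. It picks the arm $b\in\{2,\dots,K\}$ with the largest sum over depths $2,\dots,m$. It outputs 1 if $Y_{1,1}-Y_{b,1}>c$, and $b$ otherwise. Since $b$ is independent of the rewards at depth 1, for large enough $m$ we have
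$$e_\pi^+(C_1)\le\bar\Phi(y),\qquad e_\pi^+(C_j)\le\bar\Phi(c)+K\bar\Phi\big(\eta\sqrt{m-1}\big)\le e^{-c^2/2}.$$

Suppose a stopping rule has $f\le\kappa e_\pi^+$ on these scenarios. Let $A$ be the event that it stops at depth 1 and names arm 1. Let $P$ be the law at depth 1 under the means $(\Delta,0,\dots,0)$. Let $Q_j$ be obtained by lowering arm 1 by $h/2$ and raising arm $j$ by $h/2$. The corresponding stationary instances lie in $C_1$ and $C_j$, so
$$P(A^c)\le\kappa\bar\Phi(y),\qquad Q_j(A)\le\kappa e^{-c^2/2}.$$

Under $P$, the variables $Z_j=Y_{j,1}-Y_{1,1}+\Delta$ are standard normal with correlations $1/2$. Also $dQ_j/dP=e^{hZ_j-h^2/2}$. Using $c=h-(y+\eta)$,
$$P(A,\ Z_j>y+2\eta)\le\kappa\exp\big(-c^2/2+h^2/2-h(y+2\eta)\big)\le\kappa e^{-h\eta}.$$
The sum of two distinct $Z_j$ has variance 3. Bonferroni's inequality now gives
$$(K-1)\bar\Phi(y+2\eta)-\tbinom{K-1}2\bar\Phi\big(2y/\sqrt3\big)\le P\Big(\max_jZ_j>y+2\eta\Big)\le\kappa\bar\Phi(y)+(K-1)\kappa e^{-h\eta}.$$
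Divide by $\bar\Phi(y)$. Choosing $y$ large, then $\eta$ small, and then $c$ large contradicts $\kappa<K-1$. □

We next use the Gaussian form of the Neyman–Pearson lemma. Let $P$ and $Q$ be Gaussian laws with the same covariance, whose means are at Mahalanobis distance $d$. Every event $E$, possibly randomized, satisfies
$$P(E)\le\Phi\big(\Phi^{-1}(Q(E))+d\big). \tag{4}$$

**Proof of Proposition 11.** The reward tables of $\nu'$ and $\nu$ are at distance at most $2\Delta\sqrt n$, whatever the budget. Apply (4) to the event $\{\hat i=1\}$. □

**Proof of Theorem 10.** Write $\beta=\sqrt{2\log(1/\delta)}$ and $\Lambda=\sqrt{2\log(\log m/\delta)}$. All asymptotic notation below is uniform in $\delta$. Note that $\Lambda\to\infty$.

*Upper bound.* Fix $\gamma>1$. Use a tournament of length $m$ with $u_k=-l_k=\lambda\sqrt k$ for $k<m$, and $u_m=l_m=0$.

Cover $[1,m]$ by at most $J_0=1+\log_\gamma m$ blocks $[\gamma^i,\gamma^{i+1})$. By the Gaussian maximal inequality, a centered walk reaches $-\lambda\sqrt k$ within a given block with probability at most $e^{-\lambda^2/(2\gamma)}$. So, when $|\theta|\sqrt n\ge z$,
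$$F(\theta,n)\le J_0e^{-\lambda^2/(2\gamma)}+\bar\Phi(z-\lambda).$$
Take $\lambda^2=2\gamma\log(2KJ_0/\delta)$ and $z=\lambda+\sqrt{2\log(K/\delta)}$. Each duel of the best arm then fails with probability at most $\delta/K$. Hence $z^*\le(1+o(1))(\beta+\sqrt\gamma\,\Lambda)$. Now let $\gamma\downarrow1$.

*Lower bound.* Suppose $z$ is attained by a policy. We may assume that $z\le2\Lambda$ and that the budget is at least $2m$. By Lemma 14(b), some duel has $F(\pm z/\sqrt n,n)\le4\delta$ for all $n\le m$.

Let $\rho=\lceil\log m\rceil$, $k_i=\rho^i$ and $J=\lfloor\log_\rho m\rfloor-1$. Let $Q=\mathbb P_{-z/\sqrt m}$, so that $Q(\mathsf U_m)\le4\delta$. The events $\mathsf U_{k_i}\setminus\mathsf U_{k_{i-1}}$, for $1\le i\le J$, are disjoint. So one of them, $A$, has $Q(A)\le4\delta/J$. For its index $i$, let $P=\mathbb P_{z/\sqrt{k_i}}$.

Put $q(p)=\Phi^{-1}(1-p)$. Then $q(p)=\sqrt{2\log(1/p)}+O(1)$ on $(0,1/2]$. Since $4\delta\le1/5$, the ratio $q(4\delta)/\beta$ is bounded below by a positive constant.

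On the first $k_{i-1}$ coordinates, $P$ and $Q$ are at distance at most $2z/\sqrt\rho\le4\Lambda/\sqrt\rho=o(\beta)$. By (4),
$$P(\mathsf U_{k_{i-1}})\le p:=\bar\Phi\big(q(4\delta)-2z/\sqrt\rho\big)=\bar\Phi\big((1-o(1))\,q(4\delta)\big).$$
For large $m$ we have $4\delta\le p\le1/4$. Since $P(\mathsf U_{k_i})\ge1-4\delta$, it follows that $P(A)\ge1-2p$.

On the first $k_i$ coordinates, the distance between $P$ and $Q$ is at most $z(1+\rho^{-1/2})$. Applying (4) to $A$, and using $\log J\sim\log\log m$, gives
$$z(1+\rho^{-1/2})\ge q(2p)+q(4\delta/J)=(1-o(1))(\beta+\Lambda).\qquad\square$$

### B.4 EXTENSIONS

**Proof of Theorem 12.** We first find a measure on $[0,1]$, of mass at most $2N+2$, with the following property. For any sequence of $m\le N$ rewards of one arm, the integral of their likelihood is at least its maximum over $[0,1]$.

- **Bernoulli rewards.** Take $N+1$ times Lebesgue measure. With $s$ successes, the likelihood is at most $\binom ms^{-1}$, and its Lebesgue integral is $\big((m+1)\binom ms\big)^{-1}$.
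- **Gaussian rewards.** The likelihood is proportional to $e^{-m(\bar y-\lambda)^2}$. Put mass $e^{1/4}$ on each multiple of $1/\lceil\sqrt N\rceil$ in $[0,1]$. If $\bar y\in[0,1]$, the nearest grid point loses a factor at most $e^{1/4}$. Otherwise the maximum is at an endpoint, which is a grid point.

Let $\omega$ be the $K$-fold product of this measure. Its mass is at most $W=(2N+2)^K$.

Let $\mathcal F_k$ be generated by the policy's random seed and its first $k$ rounds. Let $M_k^\lambda(a)$ be the probability, given $\mathcal F_k$, that the policy answers $a$ if all later means equal $\lambda$. This is continuous in $\lambda$. Stop at the first $k$ at which some $a$ has
$$\inf_{\lambda\in[0,1]^K}M_k^\lambda(a)>1/2,$$
and answer $a$. Such an $a$ is unique, and it exists at $k=N$.

Fix $\mu$ and write $a^*=a^*(\mu)$. A wrong answer implies $1-M^\mu_k(a^*)>1/2$ for some $k$. Under $\mathbb P_\mu$, this process is a nonnegative martingale with mean at most $e(\mu,n)$. So a wrong answer has probability at most $2e(\mu,n)$.

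If $\tau>n$, then $\sup_\lambda(1-M_n^\lambda(a^*))\ge1/2$. The density of the remaining transcript is a product of likelihoods, one for each arm. By the choice of $\omega$,
$$\sup_\lambda\big(1-M_n^\lambda(a^*)\big)\le\int\big(1-M_n^\lambda(a^*)\big)\,\omega(d\lambda).$$
For each fixed $\lambda$, the integrand has $\mathbb P_\mu$-expectation at most $e(\mu,n)$. Markov's inequality gives $\mathbb P_\mu(\tau>n)\le2We(\mu,n)$. Adding the two bounds finishes the proof. □

**Proof of Theorem 13.** Put $I_k=\|w_k\|^{-2}$ and $S_k=I_k\langle w_k,Y\rangle$. For $j\le k$, nestedness gives $\langle w_j,w_k\rangle=\|w_k\|^2$, so $\mathrm{Cov}(S_j,S_k)=I_j$. Thus $S$ has independent increments with variances $v_k=I_k-I_{k-1}$, where $I_0=0$.

Given $\theta,\theta'\ne0$ and $n$, let
$$h=\theta'I_Nw_N+(\theta-\theta')I_nw_n\in V_n.$$
Then $\langle\psi,h\rangle=\theta$ and $\mathbb E_hS_k=\theta'I_k+(\theta-\theta')I_{\min(k,n)}$. So the increments have law $\mathbb P_{\theta,n,\theta'}$.

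The component of $Y$ orthogonal to all the $w_k$ is independent of $S$, and its law is the same for all these $h$. Averaging $\mathbf 1\{\hat\psi>0\}$ over that component gives a test that satisfies the hypothesis of Lemma 4 with $r=r_{\hat\psi}$. Hence some duel has $F\le4r_{\hat\psi}$.

Let $\tilde\psi$ be the interval rule with $J_k=[(S_k-u_k)/I_k,\ (S_k-l_k)/I_k]$. Fix a real number $c$. There are three cases for the projection of a point onto $J_k$:

- If $S_k-cI_k>u_k$, the projection exceeds $c$.
- If $S_k-cI_k\le l_k$, it is at most $c$.
- Otherwise, it exceeds $c$ exactly when the point does.

Therefore $\tilde\psi>c$ if and only if the duel, run on the walk $S_k-cI_k$, exits upward.

Finally, take any $h\in V_n$ and put $c=\langle\psi,h\rangle-\theta$. The first $n$ increments of the shifted walk have law $\mathbb P_\theta$. Hence
$$r_{\tilde\psi}(\theta,n)\le F(\theta,n)\le4\,r_{\hat\psi}(\theta,n).\qquad\square$$
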